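# Beyond Rewinding: A Nyquist Criterion for Learning Joint Returns under Persistent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint distributional reinforcement learning estimates how the returns of different actions depend on one another by rewinding a simulator and replaying its noise. We ask when ordinary episodes can replace the simulator. In our model, outcomes are determined by a hidden exogenous noise variable. Between steps, an unknown Markov kernel updates this variable a random number of times $M$, whose law is known. States, actions and rewards are finite. The agent can wait in place, and knows how it would travel between states if the noise stood still.

We prove that the joint return law is learnable at a polynomial rate if and only if the origin can be joined to infinity without touching the curve $t\mapsto\mathbb E e^{itM}$. For noise that stays put with probability at least $p$, the condition is $p>1/2$. For noise that jumps at rate at most $\lambda$ per step, it is $\lambda<\pi$. Under this condition, inserting random waits emulates any finite adaptive rewinding experiment. For every fixed horizon and number of actions we find the exact minimax exponent, which depends on neither. For the discounted returns of $N$ actions, the sample complexity is polynomial of degree $O(N/(1-\gamma))$. This order is necessary in general, but the degree no longer depends on $\gamma$ if the noise regenerates at a known rate.

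## 1 Introduction

Distributional reinforcement learning (RL) studies the law of the discounted return $Z(s,a)$, one action at a time (Bellemare et al., 2023). These laws do not determine how often one action beats another, or the variance of the gap between them. Such questions concern the vector $(Z(s,1),\dots,Z(s,N))$, with all coordinates exposed to the same randomness.

**Joint returns.** *Beyond Marginals* [BM] proposes to learn the law of this vector. Its data are joint transitions, obtained by restoring a simulator and its random number generator before trying a second action. The later theory of joint Markov decision processes (MDPs) assumes the same access (Kaya et al., 2026a;b). A physical system does not offer it.

Appendix I of [BM] therefore suggests learning the shared noise from ordinary transitions. If the noise is redrawn at every step, this is impossible without further assumptions, because all couplings generate the same data. However, the disturbances that motivate [BM], such as wind, markets and latency, last longer than one step. We determine when this persistence is enough, without assuming that outcomes are monotone or invertible in the noise.

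### 1.1 Motivation

**Example 1.** Two actions pay $f_1(U_t),f_2(U_t)\in[0,1]$. The hidden chain $U_t$ has kernel $T$ and holding probability at least $p$. Playing action 1, waiting, and playing action 2 estimates $c_k=\mathbb E f_1(U_0)f_2(U_k)$ for any $k\ge1$. The counterfactual moment is $c_0$. Since $\|I-T\|\le 2(1-p)$,
$$\Big|c_0-\sum_{k=1}^j(-1)^{k+1}\binom jk c_k\Big|\le (2-2p)^j .$$
Thus longer waits cancel the error of shorter ones when $p>1/2$.

**Example 2.** In a windy gridworld, two actions lead to different cells. To follow both branches under the same wind, the agent must walk back and forth between them. The wind changes during each walk and also affects where the walk goes. Many delays must now be cancelled at once, along a route that depends on what is observed.

We show that the second problem has the same threshold and the same rate exponent as the first.

### 1.2 Contribution

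Under the waiting and navigation assumptions of Section 2, we prove the following.

- When the criterion in the abstract holds, every finite adaptive rewinding experiment can be emulated from ordinary episodes (Theorem 1).
- The criterion is also necessary for learning joint returns at a polynomial rate. At every fixed horizon, our estimator attains the minimax exponent (Theorem 2).
- For discounted returns, the sample complexity has polynomial degree $O(N/(1-\gamma))$. This order is tight for lazy noise. Regeneration removes the dependence of the degree on $\gamma$ (Theorem 3).

For the one-step joint transitions of [BM], we also dispense with waiting and let actions disturb the noise, provided it survives each round trip with probability at least $p>1/2$ (Corollary 1).

Extrapolating from deliberately degraded data is an old idea, and so is analyzing it by analytic continuation. Appendix D credits these sources.

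## 2 Joint Returns without a Simulator

### 2.1 Modeling persistent noise

Let $\mathcal S$, $\mathcal A\supseteq[N]$ and $\mathcal R\subset[0,1]$ be finite sets of states, actions and rewards, with $N\ge2$ and $0,1\in\mathcal R$. Put $\mathcal Y=\mathcal S\times\mathcal R$.

**Definition 1** (Clocked environment). A *clock* is the generating function $\varphi(w)=\mathbb E w^M$ of a nonnegative integer variable with $\mathbb P(M=0)<1$. An episode starts at a fixed state $s_0$, with hidden noise $U_0\sim\nu$ in a standard Borel space $\mathcal U$. The agent observes
$$(s_{t+1},r_t)=f(s_t,a_t,U_t).$$
The noise then makes $M_t$ moves according to a Markov kernel $Q$, where the $M_t$ are independent unobserved copies of $M$. Its one-step kernel is therefore $T=\varphi(Q)$.

The agent knows $\varphi$, but not $\mathcal U$, $\nu$, $Q$ or the measurable map $f$. It may start a new, independent episode at any time, and it has $n$ steps in total. Noise that is redrawn at every step is the case $M=1$, $Q(u,\cdot)=\nu$.

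**Assumption 1** (Waiting). A known action leaves the state unchanged, for every state and noise value.

**Assumption 2** (Navigation). The agent knows a deterministic, possibly adaptive rule with the following property. If the noise were held at any fixed value, the rule would lead from any state to any requested state within $D\ge1$ steps.

The real noise keeps moving while the agent waits or travels. Assumption 2 holds with $D=|\mathcal S|^2|\mathcal A|$ whenever each fixed noise value gives a strongly connected transition graph. The rule repeatedly follows known edges to an untried state-action pair and tries it.

**Definition 2** (Joint return). Fix $\gamma\in(0,1)$ and a policy $\psi:\mathcal S\to\mathcal A$. Branch $a\in[N]$ starts at $s_0$, plays $a$, and then follows $\psi$. All branches use the same sequence $U_0,U_1,\dots$. For $1\le H\le\infty$, let $\eta_H$ be the law of $Z=(\sum_{t<H}\gamma^tr_t^a)_{a\in[N]}$.

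We measure error in the Wasserstein distance $W_1$ for the $\ell_\infty$ norm. Let $\mathrm{Err}_n(H)$ be the minimax expected error in estimating $\eta_H$ over all problems satisfying Assumptions 1 and 2, with $\varphi,N,D,\mathcal R,\gamma$ fixed. The agent may be fully adaptive.

### 2.2 The criterion

**Definition 3** (Escape probability). Let $K=\{\varphi(w):|w|\le1\}$. We write $\theta$ for the probability that planar Brownian motion started at $0$ reaches the unit circle without touching $K$.

**Proposition 1.** *We have $\theta>0$ if and only if $0$ lies in the unbounded component of the complement of the curve $\{\varphi(e^{it}):t\in\mathbb R\}$. In particular:*

| Clock | $\varphi(w)$ | Escape probability |
|---|---|---|
| Bernoulli | $p+(1-p)w$ | $(2p-1)/p$ if $p>1/2$, and $0$ otherwise |
| Poisson | $e^{\lambda(w-1)}$ | positive if and only if $\lambda<\pi$ |
| Geometric | $p/(1-(1-p)w)$ | $p$ |

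The Bernoulli clock describes all chains with holding probability at least $p$. The Poisson clock describes all continuous-time jump chains with rates at most $\lambda$, observed at integer times. In these two cases, knowing the clock only means knowing a bound on the speed of the noise.

## 3 Learning Joint Returns by Waiting

### 3.1 Emulating a rewinding simulator

**Definition 4** (Script). An $m$-step *script* starts at $s_0$ with $U_0\sim\nu$. At each step it chooses, as a function of the earlier outcomes, an action and a label *live* or *frozen*. After a live step the noise moves by $T$. After a frozen step it does not move. We write $P$ for the law of the transcript in $\mathcal Y^m$.

Under Assumption 2, a script can query any state-action pair at the current noise value in $D+1$ steps. It can therefore do whatever a seed-restoring simulator does at that noise value. In particular, rolling out $N$ branches for $H$ steps is a script with
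$$m=(D+1)NH. \tag{1}$$
In each of the $H$ rounds, the script visits the branches in turn and labels only the last query live.

**Theorem 1** (Emulation). *Suppose Assumption 1 holds and $0<\theta'<\theta$. There is a constant $C=C(\varphi,\theta')$ with the following property. For every $m$-step script and every $h:\mathcal Y^m\to[-1,1]$, an agent using $n$ ordinary steps can produce an estimate $\hat h$ with*
$$\mathbb E|\hat h-\mathbb E_Ph|\le C^m n^{-\theta'/2}.$$
*The data it collects do not depend on $h$.*

**How can waiting undo the passage of time?** The agent runs the script and inserts an independent geometric wait after every action. Weighting each episode according to its total delay then inserts the operator
$$W(\zeta)=-\sum_{k\ge1}\zeta^{-k}T^k=T(T-\zeta)^{-1},\qquad |\zeta|>1,$$
after every step of the script. Since $W(0)=I$, continuing the single variable $\zeta$ to the origin removes all the delays together. The criterion says that there is a path along which to continue. Because there is only one variable, the exponent does not deteriorate with $m$.

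### 3.2 The threshold and the minimax exponent

For $0<r<1$, put $K_r=\{\varphi(w):|w|\le r\}$.

**Theorem 2** (Nyquist criterion). *Under Assumptions 1 and 2, for every clock and every fixed finite $H$,*
$$\mathrm{Err}_n(H)=n^{-\theta/2+o(1)}.$$
*Suppose further that, for some $r<1$, the origin is not in the unbounded component of $\mathbb C\setminus K_r$. Then there are two one-state environments in which $\mathrm{Cov}(Z_1,Z_2)$ is nonzero with opposite signs, and in which every agent's observations have the same law. Both this statement and the lower bound also hold for $H=\infty$.*

For the Bernoulli clock with $p>1/2$, accuracy $\varepsilon$ at a fixed horizon thus takes $\varepsilon^{-2p/(2p-1)+o(1)}$ steps. At $p=0.9$ the exponent is $2.25$, against $2$ with a simulator. At $p=1/2$ or $\lambda=\pi$, no polynomial rate is possible. For $p<1/2$ or $\lambda>\pi$, even infinite data can fail to reveal the sign of the covariance.

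The Poisson kernel $e^{\lambda(Q-I)}$ has a bounded inverse for every $\lambda$. Invertibility of the hidden dynamics is therefore not sufficient for identification.

### 3.3 The price of the horizon

Let $n^*(\varepsilon)$ be the least $n$ with $\mathrm{Err}_n(\infty)\le\varepsilon$. For $0<\varepsilon\le1$, put $X=2/(\varepsilon(1-\gamma))$.

**Theorem 3** (Discounted returns). *Suppose Assumptions 1 and 2 hold and $\theta>0$.*

*(a) We have $n^*(\varepsilon)\le X^{CN/(1-\gamma)}$, with $C=C(\varphi,D,|\mathcal R|)$.*

*(b) For the Bernoulli clock,*
$$\liminf_{\varepsilon\to0}\frac{\log n^*(\varepsilon)}{\log(1/\varepsilon)}\ \ge\ (1-p)\log(1/p)\,\frac{\gamma(N-1)}{1-\gamma}.$$

*(c) Restrict to environments with $T(u,\cdot)\ge\beta\nu(\cdot)$ for all $u$, where $\beta\in(0,1)$ is known. Then $X^{CN/\beta}$ steps suffice, with $C=C(\varphi,D,|\mathcal S|,|\mathcal R|)$.*

Part (a) and Theorem 2 show that $\theta>0$ characterizes polynomial learnability at infinite horizon too. For fixed $p\in(1/2,1)$, $D$ and $\mathcal R$, and for $\gamma\ge1/2$, parts (a) and (b) determine the degree as $\Theta(N/(1-\gamma))$. The condition in (c) says that the noise is redrawn from its initial law with probability $\beta$ at each step.

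### 3.4 Joint transitions without a waiting action

**Corollary 1.** *Drop Assumptions 1 and 2, and allow actions to affect the noise. Suppose that for each $a\in[N]$ the agent can make a round trip from $s_0$ that begins with action $a$. Given the past and the starting noise $u$, let the noise at its end have law $T_a(u,\cdot)$, where $T_a(u,\{u\})\ge p$ for a known $p\in(1/2,1)$.*

*Then, for fixed $N$ and $\mathcal Y$, the law of $(f(s_0,a,U_0))_{a\in[N]}$ can be estimated from $n$ round trips with expected total variation error at most $n^{-(2p-1)/(2p)+o(1)}$. This exponent is optimal.*

## 4 Conclusion

For an agent that can wait and navigate, the clock of the noise decides whether joint returns can be learned at a polynomial rate without a simulator. When its curve leaves a path from the origin to infinity, random waits recover every finite rewinding experiment. The remaining cost lies in the number of branches and in how long the noise remembers its past.

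## References

[BM] *Beyond Marginals: Capturing Dependent Returns through Joint Moments in Distributional Reinforcement Learning.* Manuscript.

Allman, Matias and Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*.

Bellemare, Dabney and Rowland (2023). *Distributional Reinforcement Learning*. MIT Press.

Cook and Stefanski (1994). Simulation-extrapolation estimation in parametric measurement error models. *JASA*.

Cuthbert (1972). On uniqueness of the logarithm for Markov semi-groups. *J. London Math. Soc.*

Cuthbert (1973). The logarithm function for finite-state Markov semi-groups. *J. London Math. Soc.*

Hsu, Kakade and Zhang (2012). A spectral algorithm for learning hidden Markov models. *JCSS*.

Hu and Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics*.

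Kaya, Ghasemi and Hashemi (2026a). Joint MDPs and reinforcement learning in coupled-dynamics environments. arXiv:2603.06946.

Kaya, Pourghani, Ghasemi, Gupta and Hashemi (2026b). Learning to control coupled-dynamics environments with joint Markov decision processes. arXiv:2608.22765.

Kim et al. (2026). Look back: Reinforcement learning with counterfactual world models. arXiv:2611.29259.

Lally, Kazemi and Paoletti (2026). Robust counterfactuals for Markov decision processes under statistical and causal uncertainties. arXiv:2610.20210.

Lu et al. (2020). Sample-efficient reinforcement learning via counterfactual-based data augmentation. Preprint.

Moitra and Saks (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.

Oberst and Sontag (2019). Counterfactual off-policy evaluation with Gumbel-max structural causal models. *ICML*.

Polyanskiy, Suresh and Wu (2017). Sample complexity of population recovery. *COLT*.

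Ransford (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Shapiro and Silverman (1960). Alias-free sampling of random noise. *J. SIAM*.

Temme, Bravyi and Gambetta (2017). Error mitigation for short-depth quantum circuits. *Physical Review Letters*.

Wu and Mao (2025). The promises of multiple experiments: Identifying joint distribution of potential outcomes. arXiv:2504.20470.

## A Proofs of Proposition 1, Theorem 1 and Corollary 1

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Let $F$ be a compact subset of $\{|\zeta|<R\}$ with $0\notin F$. Let $\omega$ be the probability that Brownian motion from $0$ reaches $|\zeta|=R$ before $F$. Suppose $g$ is bounded and analytic on $\{|\zeta|<R\}\setminus F$, and the boundary upper limits of $|g|$ are at most $\delta$ on the circle and at most $A$ on $F$. Then
$$|g(0)|\le\delta^{\omega}A^{1-\omega}. \tag{2}$$

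### A.1 Escape probabilities

*Proof of Proposition 1.* The open mapping theorem gives $\partial K\subseteq\{\varphi(e^{it})\}\subseteq K$. Hence the complements of $K$ and of the curve have the same unbounded component.

If this component contains $0$, some path from $0$ leaves the closed unit disc while avoiding $K$. Brownian motion follows a thin tube around that path with positive probability. Conversely, a Brownian path that reaches the unit circle without touching $K$ can be extended radially to infinity.

For the Bernoulli and geometric clocks, $K$ is the disc with diameter $[x,1]$, where $x=2p-1$ and $x=p/(2-p)$ respectively. If $x\le0$, then $0\in K$. Otherwise, the map $z\mapsto(1+z)/(1-z)$ sends the region between the two circles to the strip $0<\operatorname{Re}z<(1+x)/(1-x)$, and sends $0$ to $1$. Conformal invariance gives $\theta=2x/(1+x)$.

For the Poisson clock with $\lambda<\pi$, the set $K$ misses $(-\infty,0]$. For $\lambda\ge\pi$, the segment $\{is:|s|\le\pi/\lambda\}$ maps onto the whole circle $|z|=e^{-\lambda}$. $\square$

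Let $K^\xi$ be the closed $\xi$-neighborhood of $K$. Let $\omega_\xi$ be the probability that Brownian motion from $0$ reaches radius $1+2\xi$ before $K^\xi$. Let $\theta_r$ be the probability that it reaches the unit circle before $K_r$.

**Lemma 1.** *We have $\omega_\xi\to\theta$ as $\xi\downarrow0$, and $\theta_r\to\theta$ as $r\uparrow1$.*

*Proof.* Clearly $\omega_\xi\le\theta\le\theta_r$. A path that reaches the unit circle without touching $K$ almost surely leaves the closed disc immediately afterwards. It therefore belongs to the event defining $\omega_\xi$ for all small $\xi$. This proves the first limit.

If $\mathbb P(M=0)=0$, then $0\in K_r$ and $\theta_r=\theta=0$. Otherwise $K$ meets the unit circle only at $1$, which Brownian motion almost surely misses. So with probability $1-\theta$, the path touches $K$ strictly before reaching the circle.

The point it touches lies in the closure of the connected open set $\varphi(\{|w|<1\})=\bigcup_rK_r$. Planar Brownian motion immediately makes arbitrarily small closed loops around its starting point. By the strong Markov property, the path thus meets some $K_r$ before reaching the circle. $\square$

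### A.2 Proof of Theorem 1

Choose $\xi$ with $\omega:=\omega_\xi\ge\theta'$, and put $R=1+2\xi$. Then $0\notin K^\xi$. All constants below depend only on $\varphi$ and $\xi$. Kernels act on the right on complex measures, which carry the variation norm.

**Step 1: a resolvent bound.** Consider the Banach algebra of power series with absolutely summable coefficients. By Wiener's lemma, the spectrum of $\varphi$ in this algebra is $K$. Hence $\zeta\mapsto\varphi/(\varphi-\zeta)$ is analytic off $K$, and its norm is at most some $A\ge1$ off $K^\xi$.

Substituting a Markov kernel into a power series is a homomorphism of norm one. So $W(\zeta)=T(T-\zeta)^{-1}$ is analytic off $K$, and for every $Q$,
$$\|W(\zeta)\|\le A\quad(\zeta\notin K^\xi),\qquad W(0)=I .$$

**Step 2: one analytic function.** Fix a transcript $y\in\mathcal Y^m$. Its first $i-1$ entries determine the state, action and label at step $i$. On transcripts that the script cannot produce, we extend its rule arbitrarily.

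Let $E_i$ restrict a measure to those noise values under which this state and action yield $y_i$. Let $V_i=T$ at a live step and $V_i=I$ at a frozen step. Define
$$g(\zeta)=\sum_{y\in\mathcal Y^m}h(y)\;\nu E_1V_1W(\zeta)\cdots E_mV_mW(\zeta)\mathbf 1 .$$
Then $g(0)=\mathbb E_Ph$.

For a fixed prefix, the possible values of $y_i$ partition $\mathcal U$. Hence $\sum_{y_i}\|\mu E_i\|=\|\mu\|$ for every complex measure $\mu$. Summing over $y_m,\dots,y_1$ in turn gives $|g|\le A^m$ off $K^\xi$.

**Step 3: observing $g$ on a circle.** Draw $k_1,\dots,k_m$ independently with $\mathbb P(k_i=j)=(R-1)R^{-j}$ for $j\ge1$. Put $L=\sum_ik_i$. Follow the script in a real episode. After its $i$th action, wait $k_i-1$ steps if the label is frozen and $k_i$ steps if it is live. Discard the outcomes of the waits.

Waiting preserves the state, so the resulting transcript $Y$ satisfies
$$\mathbb P(Y=y\mid k)=\nu E_1V_1T^{k_1}\cdots E_mV_mT^{k_m}\mathbf 1 .$$
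Expanding each $W(\zeta)$ as $-\sum_{k\ge1}\zeta^{-k}T^k$ now gives
$$g(Re^{it})=(1-R)^{-m}\,\mathbb E\big[e^{-itL}h(Y)\big].$$

Let $\hat g$ be the empirical version of the right side over $B$ episodes, and put $\delta=\sup_{|\zeta|=R}|\hat g-g|$. Bounding the expected error of each Fourier coefficient by its standard deviation,
$$\mathbb E\delta\le\frac{(R-1)^{-m}}{\sqrt B}\sum_\ell\sqrt{\mathbb P(L=\ell)}
\le\frac{(R-1)^{-m}}{\sqrt B}\Big(\sum_{j\ge1}\sqrt{(R-1)R^{-j}}\Big)^m=\frac{C_1^m}{\sqrt B}.$$

**Step 4: continuing to the origin.** Among the functions that are analytic and bounded by $A^m$ off $K^\xi$, choose $\tilde g$ closest to $\hat g$ in the supremum norm on $|\zeta|=R$. A minimizer exists by Montel's theorem. Since $g$ is a candidate, $|\tilde g-g|\le2\delta$ on that circle. Output $\operatorname{Re}\tilde g(0)$. By (2) and Jensen's inequality, the expected error is at most
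$$2A^{m}(\mathbb E\delta)^\omega\le C_2^mB^{-\theta'/2}.$$

**Step 5: the budget.** An episode uses at most $m+L$ steps. This variable has mean $\bar L=m(1+R/(R-1))$ and variance at most $\bar L^2$. Take $B=\lfloor n/(2\bar L)\rfloor$. By Chebyshev's inequality, the budget runs out with probability at most $1/B$. Output $0$ in that case, and also if $B=0$. Enlarging the constant proves the theorem. $\square$

### A.3 Proof of Corollary 1

Write $T_a=pI+(1-p)Q_a$ with $Q_a$ a Markov kernel. For $a=1,\dots,N$, make round trip $a$ a total of $k_a$ times in succession, and record only the first outcome of the first trip. The recorded vector has probabilities $\nu E_1T_1^{k_1}\cdots E_NT_N^{k_N}\mathbf 1$.

The proof of Theorem 1 never uses that the kernels in different positions are equal or commute. Apply it with $V_a=I$ and $W_a(\zeta)=T_a(T_a-\zeta)^{-1}$, taking for $h$ the indicator of each point of $\mathcal Y^N$. Projecting the estimates onto the probability simplex in $\ell_1$ at most doubles the error. Optimality follows from the one-state instances in Appendix B.2, where every step is a round trip. $\square$

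## B Proof of Theorem 2

### B.1 Upper bound

If $\theta=0$, boundedness of the returns suffices. Otherwise, apply Theorem 1 to the script (1) and to the indicators of the $|\mathcal R|^{NH}$ possible reward arrays. Project the estimates onto the simplex. The law of the reward array is then estimated with expected total variation error at most
$$|\mathcal R|^{NH}C^{(D+1)NH}n^{-\theta'/2}. \tag{3}$$
The induced $W_1$ error for the returns is at most $1/(1-\gamma)$ times this. Since $\theta'<\theta$ is arbitrary, the upper bound follows.

### B.2 Lower bound and non-identifiability

We use Le Cam's two-point bound. If two targets are at distance $\Delta$, and the two laws of the data are within total variation distance $1/2$, then the minimax error is at least $\Delta/4$.

**Step 1: a measure that is almost invisible at positive delays.** Fix $r<1$ and $\delta\in(0,1)$. The set $K_r$ has nonempty interior and lies in the open unit disc, so $\theta_r<1$. By (2), every polynomial $g$ satisfies
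$$\delta^{\theta_r}|g(0)|\le\max\Big\{\sup_{|w|\le r}|g(\varphi(w))|,\ \delta\sup_{|z|=1}|g(z)|\Big\}.$$
This also holds trivially when $0\in K_r$.

The Hahn–Banach and Riesz theorems give complex measures $\mu$ on $\{|w|\le r\}$ and $\mu'$ on the unit circle, each of norm at most one, such that
$$\delta^{\theta_r}g(0)=\int g\circ\varphi\,d\mu+\delta\int g\,d\mu' .$$
Put $c_k=\operatorname{Re}\int\varphi^k\,d\mu$. Taking $g(z)=z^k$ yields
$$c_0\ge\delta^{\theta_r}-\delta,\qquad |c_k|\le\min\{\delta,\varphi(r)^k\}\quad(k\ge1). \tag{4}$$

Under the additional hypothesis of the theorem, the maximum principle gives $|g(0)|\le\sup_{K_r}|g|$. The same argument then produces $\mu$ with
$$c_0=1,\qquad c_k=0\quad(k\ge1). \tag{5}$$
That hypothesis holds with $r=\pi/\lambda$ when $\lambda>\pi$, and with any $r\in(p/(1-p),1)$ when $p<1/2$.

**Step 2: two environments.** There is one state. The noise is $(y_1,y_2,j)$, where $y_1,y_2$ are bits and $j\ge0$ is a counter. The kernel $Q$ replaces $j$ by $\max\{j-1,0\}$. Action $a\in\{1,2\}$ pays $y_a\mathbf 1\{j\ge1\}$, all other actions pay $0$, and $\psi$ waits.

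Fix $x\in[r,1)$ and put $\kappa=(1-x)/2$. For $j\ge1$, define
$$\rho(j)=(1-x)x^{j-1},\qquad \sigma(j)=\kappa\operatorname{Re}\int(1-w)w^{j-1}\,d\mu(w),$$
$$\nu_\pm(y,j)=\tfrac14\big(\rho(j)\pm(-1)^{y_1+y_2}\sigma(j)\big). \tag{6}$$
These are probability laws because $|\sigma|\le\rho$.

For every $H$, we have $(Z_1,Z_2)=(y_1,y_2)$. Since $\sum_j\sigma(j)=\kappa c_0$, the covariances are $\pm\kappa c_0/4$. The two return laws are at $W_1$ distance $\kappa c_0$.

**Step 3: the information in an episode.** Let $J$ be the initial counter, and let $L\ge1$ be the first time at which the counter is zero. Then $L>k$ exactly when $J>M_0+\dots+M_{k-1}$. Also,
$$\sum_{j>i}\rho(j)=x^i,\qquad\sum_{j>i}\sigma(j)=\kappa\operatorname{Re}\int w^i\,d\mu .$$
Averaging over the clock and writing $z=\varphi(x)\in(0,1)$, we obtain
$$\mathbb P_\pm(y,L=k)=\tfrac14\Big((1-z)z^{k-1}\pm(-1)^{y_1+y_2}\kappa(c_{k-1}-c_k)\Big). \tag{7}$$

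Let the *record* of an episode be $(y,L)$ if $L\ge2$, and a blank symbol if $L=1$. When $L=1$, the agent can read at most one bit. By (7), that bit is conditionally fair in both environments. Any agent's run can therefore be simulated from $n$ independent records, by a procedure that is the same in both environments.

Under (5), the two laws of the record coincide. This proves non-identifiability.

In general, fix $\alpha\in(0,1)$ and choose $x$ so close to $1$ that $z>\varphi(r)^{2\alpha}$. By (4), $|c_k|\le\delta^{1-\alpha}\varphi(r)^{\alpha k}$ for $k\ge1$. The $\chi^2$ divergence of either record law from their average is thus
$$\sum_{k\ge2}\frac{\kappa^2(c_{k-1}-c_k)^2}{(1-z)z^{k-1}}\le C\delta^{2-2\alpha},$$
where $C$ does not depend on $\delta$.

Take $\delta^{2-2\alpha}=c/n$ for a sufficiently small constant $c>0$. The laws of $n$ records are then within total variation distance $1/2$. For large $n$, Le Cam's bound and (4) give
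$$\mathrm{Err}_n(H)\ge c'\,n^{-\theta_r/(2-2\alpha)}.$$
Let $\alpha\downarrow0$ and $r\uparrow1$, and apply Lemma 1. $\square$

**Remark 1** (Stationary noise). For the Bernoulli clock, both negative conclusions hold even if $\nu$ must be stationary. When the counter would reach zero, redraw $(y,j)$ from (6) with $\sigma$ replaced by
$$\sigma^\circ(j)=\tfrac{1-x}{4}\operatorname{Re}\int(1-w)^2w^{j-1}\,d\mu .$$
Summing tails shows that the stationary law is (6) with $\kappa=(1-x)^2/4$.

Since $M\le1$, the periods between redraws are independent, and each has its own record. Since $1-w=(1-\varphi(w))/(1-p)$, the later periods satisfy (7) with a constant multiple of $c_{k-1}-2c_k+c_{k+1}$ in place of $\kappa(c_{k-1}-c_k)$. A run uses at most $n$ records of each type, so Step 3 applies as before.

## C Proof of Theorem 3

### C.1 Part (a)

Take $H=\lceil\log X/(1-\gamma)\rceil$. Truncation at $H$ changes each return by at most $\gamma^H/(1-\gamma)\le\varepsilon/2$. With $\theta'=\theta/2$, the bound (3) is at most $1/X$ once $n\ge X^{CN/(1-\gamma)}$ for a suitable $C$. Estimation then contributes at most $\varepsilon/2$ to the $W_1$ error. $\square$

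### C.2 Part (b)

Fix $J\ge1$. The noise consists of signs $(y_{i,a})_{0\le i<J,\,a\in[N]}$ and an epoch $j\in\{0,\dots,J\}$. The kernel $Q$ replaces $j$ by $\min\{j+1,J\}$. Under $\nu_\pm$, we have $j=0$, and the signs are uniform subject to their total product being $\pm1$.

The states are $s_0$ and the triples $(a,x,e)\in[N]\times\{\pm1\}\times\{0,1\}$. Actions in $[N]$ act as follows.

- At $s_0$ with $j<J$, action $a$ leads to $(a,y_{j,a},j\bmod2)$.
- At $(a,x,e)$ with $j<J$ and $j\not\equiv e\pmod 2$, each leads to $(a,xy_{j,a},j\bmod2)$.
- In all other cases the state is unchanged.
- The reward is $(1+x)/2$ at $(a,x,e)$ when $j=J$, and $0$ otherwise.

Add a waiting action and, for each state, an action that moves directly to it. These actions pay $0$, and both assumptions now hold. Let $\psi$ always play action $1$.

**The return laws are far apart.** Every epoch lasts at least one step, so branch $a$ accumulates $x_a=\prod_iy_{i,a}$. Let $\tau$ be the first time at which $j=J$. Then
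$$Z=\frac{\gamma^\tau}{1-\gamma}\,v,\qquad v_a=\frac{1+x_a}{2},\qquad
\mathbb E\gamma^\tau=b^J,\quad b=\frac{\gamma(1-p)}{1-p\gamma}.$$
The vector $v$ is independent of $\tau$ and uniform on one parity class of $\{0,1\}^N$. The two environments use opposite classes.

If $v\ne0$ and $v'\ne v$ are binary vectors, then $\|cv-c'v'\|_\infty\ge c/2$ for all $c,c'\ge0$. Also $\mathbb P(v\ne0)\ge1/2$. Hence the two return laws are at $W_1$ distance at least $b^J/4$.

**The data are close.** Condition on the clock. Each step reads at most one sign, and that sign belongs to the current epoch. If one of the first $J$ epochs lasts fewer than $N$ steps, some sign must remain unread. The distinct signs that are read are then independent and fair in both environments, even when they are chosen adaptively.

All $J$ epochs last at least $N$ steps with probability $p^{(N-1)J}$. A run contains at most $n$ nonempty episodes, so the two laws of the data are within total variation distance $np^{(N-1)J}$.

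Le Cam's bound gives $n^*(\varepsilon)>\frac12p^{-(N-1)J}$ whenever $b^J>16\varepsilon$. Taking the largest such $J$ shows that the lower limit in (b) is at least $(N-1)\log(1/p)/\log(1/b)$. Finally,
$$\log(1/b)\le\frac1b-1=\frac{1-\gamma}{\gamma(1-p)}.\qquad\square$$

### C.3 Part (c)

A *configuration* lists the current state-action pairs of the $N$ branches. We consider the initial configuration and those of the form $(s_a,\psi(s_a))_a$, at most $|\mathcal S|^N+1$ in all. Let $P_j(c,\cdot)$ be the law of the next $j$ outcomes of all branches, starting from configuration $c$ with noise drawn from $\nu$. For such kernels, let $\|\cdot\|$ denote the largest $\ell_1$ norm over $c$.

**Estimation.** Fix $k$, to be chosen below. Each $P_k(c,\cdot)$ is generated by a script of $(D+1)Nk$ steps. Divide the budget among the configurations and apply Theorem 1 to every outcome sequence, with $\theta'=\theta/2$.

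Choose an environment in the restricted class whose kernel $\tilde P_k$ is closest to these estimates, up to an additive $1/n$. Output its joint return law $\tilde\eta_\infty$. Then $\delta:=\|P_k-\tilde P_k\|$ satisfies
$$\mathbb E\delta\le C^{Nk}n^{-\theta/4}. \tag{8}$$
Marginalizing gives $\|P_j-\tilde P_j\|\le\delta$ for all $j\le k$.

**Short windows determine long trajectories.** Realize each noise transition by first tossing a coin that, with probability $\beta$, redraws the noise from $\nu$. Let $A_j$ be the part of $P_j$ on which none of the first $j-1$ transitions is a redraw. It has mass $(1-\beta)^{j-1}$. Conditioning on the first redraw gives
$$P_j=A_j+\beta\sum_{i=1}^{j-1}A_i*P_{j-i}.$$
Here $*$ concatenates outcome sequences, continuing from the configuration reached, and $\|\cdot\|$ is submultiplicative under $*$.

The same identity holds in the fitted environment. For $j\le k$, the errors $e_j=\|A_j-\tilde A_j\|$ therefore satisfy
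$$e_j\le\delta+\beta\sum_{i<j}\big(e_i+(1-\beta)^{i-1}\delta\big)\le2\delta+\beta\sum_{i<j}e_i .$$
By induction, $e_j\le2\delta(1+\beta)^{j-1}$.

A complete block of outcomes between redraws has law $\sum_{j\ge1}\beta A_j$. From any configuration, the two block laws are thus within total variation distance $\delta(1+\beta)^k+(1-\beta)^k$. The first $H$ blocks determine the first $H$ steps. Coupling them one at a time gives
$$W_1(\eta_\infty,\tilde\eta_\infty)\le\frac{H\,2^k\delta+He^{-\beta k}+\gamma^H}{1-\gamma}.$$

Take $H=\lceil\log(2X)/(1-\gamma)\rceil$ and $k=\lceil\log(2HX)/\beta\rceil=O(\beta^{-1}\log X)$. The last two terms in the numerator are each at most $1/(2X)$. By (8), so is the expectation of the first once $n\ge X^{CN/\beta}$ for a suitable $C$. The expected error is then at most $\varepsilon$. $\square$

## D Related Work

The closest works are [BM] and Kaya et al. (2026a;b). They develop evaluation and control given joint samples, and Kaya et al. (2026a) explicitly set identifiability aside. Their one-step regime couples branches only while they occupy the same state. Definition 2 keeps the noise shared throughout.

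Without joint samples, counterfactual RL typically selects a mechanism (Oberst & Sontag, 2019), assumes monotonicity in the noise (Lu et al., 2020), or reports bounds (Lally et al., 2026). Kim et al. (2026) use noise that is independent across steps and leave persistent hidden variables to future work. Wu and Mao (2025) identify joint potential outcomes from variation across experiments.

Operator products and the inversion of hidden transitions are standard in hidden Markov identification (Allman et al., 2009; Hsu et al., 2012; Hu & Shum, 2012). Those results use rank or completeness conditions on the observations. Here the hidden space is arbitrary, and we never recover it.

Adding noise and extrapolating back to none is the idea of simulation-extrapolation (Cook & Stefanski, 1994) and of zero-noise extrapolation for quantum circuits (Temme et al., 2017). Our pairing of a complex-analytic inequality with a dual two-point construction follows work on population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017). The constants $1/2$ and $\pi$ also appear in sufficient conditions for a Markov kernel to have a unique generator (Cuthbert, 1972; 1973). The geometric clock parallels alias-free random sampling (Shapiro & Silverman, 1960).

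What we add is the emulation of adaptive rewinding experiments, the necessary and sufficient criterion for learning joint returns at a polynomial rate, and the dependence of that rate on the horizon.

## E Limitations

Outcomes must be functions of the clocked noise. An additional source of noise that is redrawn at every step is not covered, and its coupling across actions remains unidentifiable.

Assumption 1 cannot simply be removed from Theorem 2. Place the rewards of Appendix B.2 at one state of a directed cycle of length $\ell$. The agent then sees the clock $\varphi^\ell$, so for a Poisson clock with $\lambda<\pi<\ell\lambda$ identification fails although $\theta>0$.

The lower bounds allow a nonstationary initial law. Remark 1 removes this feature from Theorem 2 for the Bernoulli clock. We do not know whether stationarity changes the criterion for other clocks.

Our bounds concern sample complexity, and we make no claim about running time. The constant in Theorem 1 is exponential in the length of the script. Theorem 3(b) shows that some exponential dependence is unavoidable, but we have not determined its base.
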